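# On information cut-sets and a max-flow min-cut theorem for scalar waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A max-flow min-cut theorem for the degrees of freedom of scalar waves is proved. Two smooth regions in a smooth bounded enclosure of $\mathbb R^d$ communicate over the whole band $[-\Omega,\Omega]$, through any static arrangement of Dirichlet mirrors, non-negative potentials and absorbers. The arrangement may depend on $\Omega$, may have details much finer than a wavelength, and may fill every cut. As $\Omega\to\infty$, the largest number of degrees of freedom per unit time is $c_d\mathcal A_*\Omega^d+o(\Omega^d)$, where $\mathcal A_*$ is the least area of a separating surface and $c_d$ is explicit. The leading term of the optimal Shannon capacity in white Gaussian noise follows, for power subexponential in $\Omega$. If dielectrics of index between $1$ and $\bar n$ are also allowed, the optimal number of degrees of freedom is determined within a factor $\bar n$. In two dimensions the model coincides with Maxwell's equations for one polarization.

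## I. Introduction

If we could build any scattering environment between a group of transmitters and a group of receivers, how many independent signals could we send from one to the other? For a network of wires, the answer is the capacity of the smallest cut [1], [2]. For waves, one expects surfaces to act as cuts, with a capacity proportional to their area. In this paper we prove such a law for the scalar wave equation, with a converse and a construction that agree in the leading constant.

Our starting point is the work of Franceschetti [3], who extended Landau's eigenvalue theorem [4] in order to count the space-time degrees of freedom on a surface surrounding a radiating system. He proposed this count as a limit on multiplexing in arbitrary scattering environments. Its physical input is the spatial bandlimitation of fields radiated into free space [5], which also underlies the network scaling laws of [6].

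Two questions remain. The first is whether the limit survives when scatterers occupy the cut itself. The field on the cut is then not bandlimited. Counting propagating modes one frequency at a time does not help, since a guide with two arbitrarily narrow constrictions can transmit almost perfectly at resonance [7]. The second question is whether the smallest cut can be saturated, when the terminals have arbitrary shapes and need not see each other.

We answer both questions for the band $[-\Omega,\Omega]$ and for environments of mirrors, non-negative potentials and absorbers. For the converse, we thicken the cut into a layer. Finite propagation speed bounds the flow across the layer by a sum over its resonant frequencies, and these scatterers can only raise those frequencies. For achievability, we pack thin waveguides along the streamlines of a maximal flow.

Earlier results on the number of channels fall into three groups. The bounds of [8], [9] concern coupling through free space. The shadow-area formulas of [10], [11] concern free space or a prescribed reflecting environment. For structured media, Miller [12] uses as a heuristic that each channel crossing an aperture needs about half a wavelength, while [13], [14] give computable single-frequency bounds for a prescribed material. We know of no earlier sharp converse that is uniform over scatterers on the cut, and of no matching construction in general geometries.

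The proofs borrow several ideas. The use of causality to obtain broadband limits is classical [15], and a recent multichannel version is [16]. Our analytic inequality is a matrix relative of Pólya's bound on the length of a set by its capacity [17], and of the bounds on the measure of spectra in [18]–[20]. It is combined with Potapov's matrix Blaschke factors [21], and it uses the subharmonicity of exterior powers as in [22]. Max-flow min-cut duality for vector fields is known [23]. Mirrors placed along flow lines appear in nonimaging optics [24], and flows are pictured as packed threads in [25].

Section II describes the model and states the theorems. Section III derives their consequences, and Section IV discusses their limits. The proofs are in the Appendix.

## II. Statement of the results

Let $d\ge2$, and let $D$, $A$, $B$ be bounded open sets of $\mathbb R^d$ with smooth boundaries. The closures $\bar A$ and $\bar B$ are disjoint and contained in $D$. We call $D$ the enclosure, $A$ the transmitting region and $B$ the receiving region. The speed of light is one. We write $|\cdot|$ for volume or area, and $v_d$ for the volume of the unit ball of $\mathbb R^d$.

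An *environment* consists of an arbitrary open set $G\subset D$ and of bounded measurable functions $V\ge0$, $\sigma\ge0$ and $n\ge1$ on $G$. An input $f$ produces a field $u$ and an output $g$ according to

$$
n^2u_{tt}+\sigma u_t-\Delta u+Vu=2\sqrt\sigma\,\mathbf 1_Af,\qquad u(\cdot,t)\in H^1_0(G),\qquad g=\mathbf 1_B\sqrt\sigma\,u_t. \tag{1}
$$

We denote by $\mathscr E_{\bar n}$ the class of environments with $n\le\bar n$. No regularity is imposed on $G$, and no common bound is imposed on $V$ or $\sigma$.

For $d=2$, (1) is Maxwell's system for currents perpendicular to the plane, with $u$ the vector potential. The complement of $G$ is a perfect conductor, $V$ is a squared plasma frequency, $\sigma$ is a conductivity and $n$ is a refractive index. The conductivity in $A$ and $B$ represents the generators and the loads. Thus $\|f\|^2$ is the available power and $\|g\|^2$ is the received power.

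At frequency $\omega$, the input is mapped to the output by the compact operator

$$
\mathcal H(\omega)=-2i\omega\,\mathbf 1_B\sqrt\sigma\,R(\omega)\sqrt\sigma\,\mathbf 1_A,\qquad R(\omega)=(-\Delta+V-\omega^2n^2-i\omega\sigma)^{-1}. \tag{2}
$$

By the analytic Fredholm theorem, $R$ is meromorphic. If $\omega$ is real, $f$ is supported in $A$ and $\psi=-2i\omega\sqrt\sigma R\sqrt\sigma f$, the power balance reads $\|f-\psi\|=\|f\|$. Hence $\|\mathcal H(\omega)\|\le1$, and $\mathcal H$ has no real poles.

Let $\nu(\epsilon;X)$ be the number of singular values of $X$ larger than $\epsilon$. The *number of degrees of freedom per unit time* of an environment is

$$
\mathcal N_\epsilon(\Omega)=\frac1\pi\int_0^\Omega\nu(\epsilon;\mathcal H(\omega))\,d\omega. \tag{3}
$$

Section III-A relates it to Kolmogorov's width. We call a level $\epsilon=\epsilon(\Omega)>0$ *admissible* if $\limsup\epsilon<1$ and $\log(1/\epsilon)=o(\Omega)$. Every fixed $\epsilon\in(0,1)$ is admissible.

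A *cut* is the boundary of a smooth bounded open set $U$ with $\bar A\subset U$ and $\bar U\cap\bar B=\emptyset$. Only its part within the enclosure is counted, and we let

$$
\mathcal A_*=\inf_U|\partial U\cap\bar D|.
$$

**Theorem 1.** *For any admissible $\epsilon$, we have*

$$
\lim_{\Omega\to\infty}\ \frac1{\Omega^d}\sup_{\mathscr E_1}\mathcal N_\epsilon(\Omega)=c_d\,\mathcal A_*,\qquad c_d=\frac{2v_{d-1}}{d\,(2\pi)^d}. \tag{4}
$$

In particular, $c_2=1/(2\pi^2)$ and $c_3=1/(12\pi^2)$. The limit is the same whether we count only nearly lossless channels or all channels of gain above a subexponentially small level.

The converse follows from a more general statement. A *layer of thickness $L$* is a set $\Lambda=\{\mathbf x\in D:0<\varphi(\mathbf x)<L\}$, where $\varphi$ is $1$-Lipschitz, is smooth near $\bar\Lambda$, and satisfies $\varphi\le0$ on $A$ and $\varphi\ge L$ on $B$. Its *resonant frequencies* $\omega_j>0$, repeated with multiplicity, are defined by

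$$
(-\Delta+V)u=\omega_j^2n^2u,\qquad u\in H^1_0(G\cap\Lambda).
$$

We let

$$
S(\Omega)=\sum_{\omega_j<\Omega}\operatorname{arccosh}\frac{\Omega}{\omega_j}=\int_0^\Omega\#\{j:\omega_j<\omega\}\,\frac{\Omega\,d\omega}{\omega\sqrt{\Omega^2-\omega^2}}. \tag{5}
$$

**Theorem 2.** *Fix a layer of thickness $L$, a bound $\bar n$ and an admissible $\epsilon$. Then, uniformly over $\mathscr E_{\bar n}$,*

$$
\mathcal N_\epsilon(\Omega)\le\frac{2}{\pi L}\,S(\Omega)+o(\Omega^d)\qquad\text{as }\Omega\to\infty. \tag{6}
$$

The constant in (6) comes from the following inequality.

**Theorem 3.** *Let $\Theta(z)$ be a square matrix function, analytic and of norm at most one for $\operatorname{Re}z>0$. Let $L>0$, and let $k(x)$ be the number of singular values of $\Theta(x)$ not exceeding $e^{-Lx}$. Then, for every $Z>0$,*

$$
L\int_0^Z\frac{k(x)\,x\,dx}{\sqrt{Z^2-x^2}}\le-\log|\det\Theta(Z)|. \tag{7}
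$$

Equality holds for $\Theta(z)=e^{-Lz}I$.

## III. Application of the results

### A. The number of degrees of freedom

Let $\mathcal B_\Omega$ limit frequency to $[-\Omega,\Omega]$, let $\mathcal T_T$ limit time to an interval of length $T$, and let $\mathcal H$ be the filter with symbol (2). The observable signals form the image of the unit ball under $\mathcal T_T\mathcal H\mathcal B_\Omega$. The Kolmogorov widths of this set are the singular values of the operator [26]. The least dimension of a subspace approximating it within $\epsilon$ is therefore $\nu(\epsilon;\mathcal T_T\mathcal H\mathcal B_\Omega)$.

For a fixed environment, the symbol $\mathcal H(\omega)\mathcal H(\omega)^*$ is a uniform limit on the band of step functions of finite rank. For a step symbol, Landau's two trace identities [3, Lemmas 1 and 2] show that the commutator of the filter with $\mathcal T_T$ has squared Hilbert–Schmidt norm $o(T)$. The trace of the $p$-th power of the truncated filter is then $T/2\pi$ times the integrated trace of the $p$-th power of the symbol, up to $o(T)$. The method of moments gives

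$$
\lim_{T\to\infty}\frac{\nu(\epsilon;\mathcal T_T\mathcal H\mathcal B_\Omega)}{T}=\mathcal N_\epsilon(\Omega)
$$

at every $\epsilon$ where the right side is continuous. Thus (3) is the long-time rate of the quantity studied in [3], computed for the fields that the environment can deliver.

Dilating the geometry by $\rho$ turns the optimal rate into $\rho^{-1}\sup\mathcal N_\epsilon(\rho\Omega)$. Theorem 1 therefore also describes large systems over a fixed band.

### B. Circular and spherical cut-sets

Let $D$ be a ball, $B$ a concentric shell, and $A$ a convex region in the cavity of the shell. Each outward normal ray from $\partial A$ crosses every cut before reaching $B$. Projection onto a convex set does not increase area, so $\mathcal A_*=|\partial A|$.

For a disc of radius $r$, the optimal rate is asymptotic to $r\Omega^2/\pi$. This is the value found in [3]. It remains an upper bound when mirrors, potentials and absorbers lie on the cut, and it is attained.

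For a ball of radius $r$, the optimal rate is asymptotic to $4\pi r^2\Omega^3/(12\pi^2)$. The count per scalar component in [3] is $4\pi r^2\Omega^3/(3\pi^3)$, so no environment in $\mathscr E_1$ attains it. The ratio of the two values is $\pi/4$, that of a disc of wavenumbers to its circumscribed square.

### C. Shannon capacity

Add white Gaussian noise of unit variance per real degree of freedom to the output, and let $P>0$ be the available power. If $s_j(\omega)$ are the singular values of $\mathcal H(\omega)$, the water-filling capacity [27], in nats per unit time, is

$$
\mathcal C=\sup\Big\{\frac1{2\pi}\int_0^\Omega\sum_j\log(1+p_js_j^2)\,d\omega\ :\ p_j\ge0,\ \frac1\pi\int_0^\Omega\sum_jp_j\,d\omega\le P\Big\}.
$$

**Corollary 1.** *Let $\mathcal A_*>0$ and $\mathcal N_*=c_d\mathcal A_*\Omega^d$. If $\log(1+P)=o(\Omega)$, then*

$$
\sup_{\mathscr E_1}\mathcal C=(1+o(1))\,\frac{\mathcal N_*}{2}\log\Big(1+\frac P{\mathcal N_*}\Big)\qquad\text{as }\Omega\to\infty.
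$$

*Proof.* The function $\Gamma(x)=\frac x2\log(1+P/x)$ is increasing and concave, and $\Gamma(0)=0$. Separating the gains above and below $\epsilon$ and using Jensen's inequality, we have $\mathcal C\le\Gamma(\mathcal N_\epsilon)+\epsilon^2P/2$. The choice $\epsilon^2=1/(\Omega(1+P))$ is admissible and makes the last term $o(\Gamma(\mathcal N_*))$. Theorem 1 then gives the upper bound.

Spreading the power evenly over the gains above a fixed $\epsilon$ gives $\mathcal C\ge\epsilon^2\Gamma(\mathcal N_\epsilon)$. We apply Theorem 1 and let $\epsilon\to1$. ∎

### D. Dielectric scatterers

**Corollary 2.** *For fixed $\bar n$ and admissible $\epsilon$,*

$$
\bar n^{d-1}c_d\mathcal A_*-o(1)\ \le\ \Omega^{-d}\sup_{\mathscr E_{\bar n}}\mathcal N_\epsilon(\Omega)\ \le\ \bar n^{d}c_d\mathcal A_*+o(1).
$$

The upper bound is (15) in the Appendix. The lower bound follows from Theorem 1 by taking $n\equiv\bar n$ and rescaling time. An area law thus holds for dielectric structures of any complexity, although we do not determine its constant.

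### E. Modulated signals

Restrict the integral (3) to $[\theta\Omega,\Omega]$, with $0<\theta<1$ fixed. The construction in Appendix C gives the rate $(1-\theta^d)c_d\mathcal A_*\Omega^d-o(\Omega^d)$, and Theorem 1 gives the upper bound $c_d\mathcal A_*\Omega^d+o(\Omega^d)$. We do not claim that either is sharp. By Theorem 1, any excess over the first value must be offset, to leading order, by a deficit at lower frequencies.

## IV. Concluding remarks

Over the band $[-\Omega,\Omega]$, space filled with mirrors, non-negative potentials and absorbers behaves as a flow network of capacity $c_d\Omega^d$ per unit area. Resonators and subwavelength structures cannot raise this value, and a bundle of hollow guides attains it.

The scalar Dirichlet model matters, because it ensures that obstacles raise resonant frequencies. In three-dimensional electromagnetism, a perfectly conducting coaxial cable carries a mode however thin it is, so a cut-set law must restrict the conductors. Finding the right restriction is an open problem. So are the constant in Corollary 2 and the constant for modulated signals.

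## Appendix

### A. Proof of Theorem 3

We may assume $\det\Theta(Z)\ne0$. Let $s_1(z)\ge\dots\ge s_m(z)$ be the singular values of $\Theta(z)$. The functions

$$
U_r=-\log(s_1\cdots s_r)=-\log\|\wedge^r\Theta\|
$$

are superharmonic. Fix a compact interval $I\subset(0,Z)$. The sets $\Sigma_r=\{x\in I:s_r(x)\le e^{-Lx}\}$ are compact and increase with $r$. On $O_r=\{\operatorname{Re}z>0\}\setminus\Sigma_r$, define

$$
q_r(z)=z\exp\Big(-\int_{\Sigma_r}\frac{x\,dx}{z^2-x^2}\Big),\qquad w_r(z)=\operatorname{Re}\,(z-q_r(z)).
$$

In the open first quadrant,

$$
0\le\arg q_r(z)=\arg z+\int_{\Sigma_r}\frac{x\operatorname{Im}z^2}{|z^2-x^2|^2}\,dx\le\frac\pi2,
$$

because the same integral over $(0,\infty)$ equals $\pi/2-\arg z$. By symmetry and continuity, $\operatorname{Re}q_r\ge0$ on $O_r$. Thus $w_r$ is harmonic, satisfies $w_r\le\operatorname{Re}z$, and tends to zero at infinity.

We show by induction that $\Phi_r=U_r-L(w_1+\dots+w_r)$ is non-negative on $O_r$, starting from $\Phi_0=0$. Since the sets $\Sigma_r$ are nested, $\Phi_r$ is superharmonic on $O_r$. The induction hypothesis gives

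$$
\Phi_r\ge-\log s_r-Lw_r .
$$

At a point $x\in\Sigma_r$, the right side has non-negative lower limit, since $s_r$ is continuous, $-\log s_r(x)\ge Lx$ and $w_r\le\operatorname{Re}z$. The same holds on the imaginary axis and at infinity, since $s_r\le1$. The minimum principle gives $\Phi_r\ge0$. In particular,

$$
-\log|\det\Theta(Z)|\ge L\sum_rw_r(Z).
$$

Let $Y_r\subset(0,Z)$ be the image of $\Sigma_r$ under $y=\sqrt{Z^2-x^2}$. Then

$$
\int_{\Sigma_r}\frac{x\,dx}{Z^2-x^2}=\int_{Y_r}\frac{dy}y\ge\log\frac{Z}{Z-|Y_r|},
$$

so that

$$
w_r(Z)\ge|Y_r|=\int_{\Sigma_r}\frac{x\,dx}{\sqrt{Z^2-x^2}}.
$$

Summing over $r$ and letting $I$ increase to $(0,Z)$ proves (7). ∎

### B. Proof of Theorem 2

Replacing $u$ by $nu$ and $\sigma$ by $\sigma/n^2$ leaves $\mathcal H$ unchanged and gives

$$
R(\omega)=(H-\omega^2-i\omega\sigma)^{-1},\qquad H=n^{-1}(-\Delta+V)n^{-1},
$$

with Dirichlet conditions on $G$. We disregard the discrete set of poles of $R$. Let $H_\Lambda$ be the same operator on $G\cap\Lambda$, whose eigenvalues are the $\omega_j^2$.

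The Dirichlet Laplacian of an open set $G$ has at most $C_d|G|\omega^d$ eigenvalues below $\omega^2$ [28]. By the min-max principle, $H$ and $H_\Lambda$ have at most

$$
C_d|G|(\bar n\omega)^d \tag{8}
$$

such eigenvalues. In particular, $S(\Omega)=O(\Omega^d)$ uniformly, by (5).

Fix $0<\eta<1/8$. Below, $\Omega$ is large and $C$ denotes a constant. Both may depend on $\eta$, but not on the environment. For $0<\omega<\Omega$, let

$$
W=\sqrt{1+\eta^2}\,\Omega,\qquad \kappa=\sqrt{W^2-\omega^2},\qquad\delta=\epsilon^2\Omega^{-6},\qquad E=W^2-(\kappa-i\delta)^2 .
$$

Then $\kappa\ge\eta\Omega$, $\operatorname{Im}E\ge\delta$, $|E-\omega^2|\le C\Omega\delta$ and $\log(1/\delta)=o(\Omega)$.

Let $\Lambda_1$ and $\Lambda_2$ be the parts of $\Lambda$ where $\varphi<\eta L$ and $\varphi>(1-\eta)L$. Propagation between them is described by

$$
Q(\omega,\zeta)=\mathbf 1_{\Lambda_2}(H_\Lambda+\zeta\sigma-E)^{-1}\mathbf 1_{\Lambda_1}.
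$$

This function of $\zeta$ is analytic near the half-plane $\operatorname{Im}\zeta\le0$, on which its norm is at most $1/\delta$. The value $\zeta=-i\omega$ is the physical one, while a value $\zeta=t\ge0$ turns the absorber into a potential. With $b=\eta^2L/2$, we let

$$
r(\omega)=\nu(\delta^2;Q(\omega,-i\omega)),\qquad N_t(\omega)=\nu(e^{-b\Omega};Q(\omega,t)).
$$

The theorem follows from four lemmas. They control the stored energy, reduce the problem to the layer, treat a layer without absorbers, and restore the absorbers.

**Lemma 1.** *Let $X(\omega)=R(\omega)\sqrt{\omega\sigma}$, let $M$ be the number of eigenvalues of $H$ below $4\Omega^2$, and let $\tau\ge1/\Omega$. Then $\nu(\tau;X(\omega))\le M$ on $(0,\Omega)$, and*

$$
\int_0^\Omega\nu(\tau;X(\omega))\,\omega\,d\omega\le\frac{2\pi M}{\tau^2}.
$$

**Lemma 2.** $\displaystyle\ \pi\mathcal N_\epsilon(\Omega)\le\int_0^\Omega r(\omega)\,d\omega+C\Omega^{d-1}.$

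**Lemma 3.** *For all $t\ge0$ and $0<\theta<1$,*

$$
\int_0^\Omega N_t\,d\omega\le\frac{2S(W)}{(1-4\eta)L},\qquad\int_0^{\theta\Omega}N_t\,d\omega\le C\sqrt\theta\,\Omega^d. \tag{9}
$$

**Lemma 4.** *If $0<\theta w\le\omega\le w\le\Omega$, then*

$$
\Big(1-\frac{6\pi\log(1/\delta)}{\theta b\Omega}\Big)r(\omega)\le\frac1w\int_0^wN_t(\omega)\,dt. \tag{10}
$$

To deduce the theorem, fix $\theta\in(0,1)$ and integrate (10) over $\omega\in[\theta w,w]$, for $w=\theta^j\Omega$ and $j=0,1,\dots$. We use the first bound in (9) for $j=0$ and the second for $j\ge1$, obtaining

$$
(1-o(1))\int_0^\Omega r\,d\omega\le\frac{2S(W)}{(1-4\eta)L}+\frac{C\sqrt\theta}{1-\sqrt\theta}\,\Omega^d .
$$

The function $\operatorname{arccosh}e^x$ is concave on $[0,\infty)$ and vanishes at zero. Passing from $S(\Omega)$ to $S(W)$ therefore adds at most $\operatorname{arccosh}(W/\Omega)\le\eta$ for each $\omega_j<W$. By (8), $S(W)\le S(\Omega)+C'\eta\Omega^d$, with $C'$ independent of $\eta$. We apply Lemma 2 and let $\Omega\to\infty$, then $\theta\to0$, then $\eta\to0$. This gives (6).

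*Proof of Lemma 1.* Let $u=Xf$. We pair the equation for $u$ with $u$. The imaginary part, and then the real part, give

$$
\|\sqrt{\omega\sigma}\,u\|\le\|f\|,\qquad\langle Hu,u\rangle\le\omega^2\|u\|^2+\|f\|^2 .
$$

Let $\Pi$ be the spectral projection of $H$ below $4\Omega^2$. If $\|u\|>\tau\|f\|$, then $\langle Hu,u\rangle\le2\Omega^2\|u\|^2$, and so $\|\Pi u\|^2\ge\|u\|^2/2$. Hence

$$
\nu(\tau;X)\le\nu(\tau/\sqrt2;\Pi X)\le\min\{M,\ 2\tau^{-2}\|X^*\Pi\|_{HS}^2\}.
$$

For a unit vector $\phi$, solve $u_{tt}+\sigma u_t+Hu=0$ with $u(0)=0$ and $u_t(0)=\phi$. The energy balance gives $\int_0^\infty\|\sqrt\sigma u_t\|^2dt\le1/2$. The one-sided Fourier transform of $\sqrt\sigma u_t$ is $-i\omega\sqrt\sigma R(\omega)\phi$. Since $R(\omega)^*=R(-\omega)$, Parseval's theorem gives

$$
\int_0^\infty\omega\|X(\omega)^*\phi\|^2d\omega\le\pi .
$$

Summing over an orthonormal basis of the range of $\Pi$ completes the proof. ∎

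*Proof of Lemma 2.* Let $R_G$, $R_-$ and $R_\Lambda$ be the inverses of $H-i\omega\sigma-E$ with Dirichlet conditions on $G$, $G\cap\{\varphi<L\}$ and $G\cap\Lambda$, respectively. Let $u$ be the image of $\sqrt{\omega\sigma}f$ under one of these operators or its adjoint. Pairing as in Lemma 1 and using $\operatorname{Im}E\ge\delta$, we have

$$
\|u\|^2\le\delta^{-1}\|f\|^2,\qquad\langle Hu,u\rangle\le C\Omega^2\delta^{-1}\|f\|^2. \tag{11}
$$

Define $\mathcal H_\delta$ by (2), with $R_G$ in place of $R$. By the resolvent identity and (11), $\mathcal H-\mathcal H_\delta=YX\mathbf 1_A$ with $\|Y\|\le C\Omega\sqrt\delta=C\epsilon\Omega^{-2}$. Therefore

$$
\nu(\epsilon;\mathcal H)\le\nu(\epsilon/2;\mathcal H_\delta)+\nu(\Omega;X).
$$

We split the integral of the last term at $\omega=1/\Omega$. By Lemma 1 and (8), it is at most $(1+2\pi)M/\Omega\le C\Omega^{d-1}$.

Choose smooth functions $\chi_1,\chi_2$ of $\varphi$. The first rises from $0$ to $1$ within a compact subinterval of $(0,\eta L)$. The second falls from $1$ to $0$ within a compact subinterval of $((1-\eta)L,L)$. The commutators

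$$
[H,\chi_i]=-n^{-1}(2\nabla\chi_i\cdot\nabla+\Delta\chi_i)n^{-1}
$$

are skew-symmetric and supported in $\Lambda_i$. They satisfy $\|[H,\chi_i]u\|^2\le C(\langle Hu,u\rangle+\|u\|^2)$.

For $f$ supported in $A$, let $u=R_-f$. Applying $H-i\omega\sigma-E$ to $\chi_2u$ on $G$, and to $\chi_1u$ on $G\cap\Lambda$, we find

$$
R_Gf=\chi_2u-R_G[H,\chi_2]u,\qquad\chi_1u=R_\Lambda[H,\chi_1]u .
$$

Since $\chi_2=0$ on $B$ and $\chi_1=1$ on $\Lambda_2$, it follows that

$$
\mathbf 1_BR_G\mathbf 1_A=-\mathbf 1_BR_G[H,\chi_2]\,R_\Lambda\,[H,\chi_1]R_-\mathbf 1_A .
$$

We apply (11) to $R_-$ and to $R_G^*$. This gives $\mathcal H_\delta=Y_2\,Q(\omega,-i\omega)\,Y_1$ with $\|Y_i\|\le C\Omega\delta^{-1/2}$. For large $\Omega$ we have $\|Y_1\|\|Y_2\|\delta^2\le\epsilon/2$, so that $\nu(\epsilon/2;\mathcal H_\delta)\le r(\omega)$. ∎

*Proof of Lemma 3.* Adding $t\sigma$ amounts to increasing $V$, which can only decrease $S(W)$. We may therefore take $t=0$. Let

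$$
F(\xi)=\mathbf 1_{\Lambda_2}(H_\Lambda-W^2+\xi^2)^{-1}\mathbf 1_{\Lambda_1},
$$

so that $Q(\omega,0)=F(\kappa-i\delta)$. Let $m\le C\Omega^d$ be the number of $\omega_j<W$. In the right half-plane, $F$ has at most simple poles, at the points $\kappa_j=(W^2-\omega_j^2)^{1/2}$. The rank of each residue is at most the multiplicity of the eigenvalue.

Choose $a\in[1,2]$ at distance at least $1/(2m+2)$ from every $\kappa_j$. For $\omega_j\ge W$ we have $|\omega_j^2-W^2+\xi^2|\ge(\operatorname{Re}\xi)^2$. Hence $\|F\|\le2m+2$ on the line $\operatorname{Re}\xi=a$, and $F$ is bounded to the right of this line away from its poles.

Next we use the Combes–Thomas argument [29]. Since $|\nabla\varphi|\le1\le n$, the real part of the form of $e^{\mu\varphi}H_\Lambda e^{-\mu\varphi}$ is at least $-\mu^2$. For real $\xi\ge W+1$, take $\mu=\xi-W-1$, so that $\xi^2-W^2-\mu^2\ge1$. The conjugated resolvent then has norm at most one, and

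$$
\|F(\xi)\|\le e^{-(1-2\eta)L(\xi-W-1)}. \tag{12}
$$

We now remove the poles $z_j=\kappa_j-a>0$ of $F(z+a)$ one at a time. At each of them we multiply on the left by

$$
I-\Pi+\frac{z-z_j}{z+z_j}\,\Pi,
$$

where $\Pi$ is the orthogonal projection onto the range of the current residue. This removes the pole and does not increase the order or the rank of the others. The product $\Theta(z)$ of these factors is a contraction for $\operatorname{Re}z\ge0$. It is the direct sum of a finite matrix and an identity, and

$$
-\log|\det\Theta(z)|\le\sum_{z_j>0}\log\Big|\frac{z+z_j}{z-z_j}\Big|. \tag{13}
$$

The function $e^{(1-2\eta)Lz}\Theta(z)F(z+a)$ is analytic and of exponential type in the right half-plane. It is bounded by $2m+2$ on the imaginary axis, and by (12) it is bounded on the positive real axis. We apply the Phragmén–Lindelöf principle in the two quadrants and then in the half-plane, obtaining

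$$
\|\Theta(z)F(z+a)\|\le(2m+2)\,e^{-(1-2\eta)L\operatorname{Re}z}. \tag{14}
$$

Let $x=\kappa-a\ge\eta\Omega-2$ and $L'=(1-3\eta)L$. For large $\Omega$ we have $\eta Lx\ge b\Omega+\log(2m+2)$. Writing $F=\Theta^{-1}(\Theta F)$ and using (14), we see that $\Theta(x-i\delta)^{-1}$ has at least $N_0(\omega)$ singular values larger than $e^{L'x}>1$. Thus $N_0(\omega)\le k(x)$, where $k(x)$ counts the singular values of $\Theta(x-i\delta)$ not exceeding $e^{-L'x}$.

We apply Theorem 3 to the finite block of $\Theta(z-i\delta)$, with length $L'$ and $Z=W-a$. Since $Z^2-x^2\le\omega^2$ and $|dx|=\omega\,d\omega/\kappa$, it follows from (7) and (13) that

$$
L'\int_0^\Omega N_0(\omega)\frac x\kappa\,d\omega\le\sum_{z_j>0}\log\frac{Z+z_j}{Z-z_j}\le\sum_{\omega_j<W}\log\frac{W+\kappa_j}{W-\kappa_j}=2S(W).
$$

As $x/\kappa\to1$ uniformly, this proves the first bound in (9).

For the second bound, we use (13) at $z=x-i\delta$:

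$$
L'xN_0(\omega)\le\sum_{\omega_j<W}\log\frac{(\kappa+\kappa_j)^2}{|\omega^2-\omega_j^2|}\le2\sum_{\omega_j<W}\log\frac{2W}{|\omega-\omega_j|}.
$$

Each of the $m$ terms has integral at most $C\sqrt\theta\,\Omega$ over $(0,\theta\Omega)$. Since $x\ge\eta\Omega/2$, the bound follows. ∎

*Proof of Lemma 4.* Fix $\omega$ with $r=r(\omega)\ge1$. The function

$$
p(\zeta)=\log\|\wedge^r(\delta Q(\omega,\zeta))\|
$$

is subharmonic near the closed lower half-plane and non-positive on it. By the definitions of $r$ and $N_t$,

$$
p(-i\omega)\ge-3r\log(1/\delta),\qquad p(t)\le-b\Omega\,(r-N_t(\omega))\quad\text{for }t\ge0 .
$$

Poisson's inequality and $p\le0$ give

$$
p(-i\omega)\le\int_{-\infty}^\infty\frac{\omega\,p(t)\,dt}{\pi(\omega^2+t^2)}\le\frac{\theta}{2\pi w}\int_0^wp(t)\,dt .
$$

Combining these three inequalities yields (10). ∎

### C. Proof of Theorem 1

We first prove the converse. Let $\varphi$ be the signed distance from a cut $\partial U$, negative in $U$. For small $L$ it defines a layer, and $\limsup_{L\to0}|\Lambda|/L\le|\partial U\cap\bar D|$.

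Weyl's law holds for every bounded open set [30]: the number of Dirichlet eigenvalues of $\Lambda$ below $\omega^2$ is $(2\pi)^{-d}v_d|\Lambda|\omega^d+o(\omega^d)$. By the min-max principle, this number evaluated at $\bar n\omega$ bounds $\#\{j:\omega_j<\omega\}$ for every environment. We insert it in (5) and use

$$
v_d\int_0^1\frac{x^{d-1}\,dx}{\sqrt{1-x^2}}=\frac{\pi v_{d-1}}d .
$$

Theorem 2 gives $\mathcal N_\epsilon\le\bar n^dc_d\Omega^d|\Lambda|/L+o(\Omega^d)$. Letting $\Omega\to\infty$, then $L\to0$, and minimizing over cuts, we have

$$
\limsup_{\Omega\to\infty}\ \Omega^{-d}\sup_{\mathscr E_{\bar n}}\mathcal N_\epsilon(\Omega)\le\bar n^dc_d\mathcal A_*. \tag{15}
$$

For achievability we may assume that $\epsilon<1$ is fixed and that $\mathcal A_*>0$. Let $\Box=(-\frac12,\frac12)^{d-1}$. A *guide of width $h$* is the image of $(0,\ell)\times\Box$ under an embedding

$$
(s,\mathbf y)\mapsto\boldsymbol\gamma(s)+h\sum_{i=1}^{d-1}(c_i(s)+y_i)\,\mathbf e_i(s). \tag{16}
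$$

Here $\boldsymbol\gamma$ has unit speed, and the $\mathbf e_i$ form an orthonormal normal frame with $\mathbf e_i'=-b_i\boldsymbol\gamma'$. We write $\mathbf b=(b_i)$ and $\mathbf c=(c_i)$.

A family of guides is *regular* if two conditions hold with constants independent of the guide and of $h$. First, $\ell$ and the $C^3$ norms of $\mathbf b$ and $\mathbf c$ are bounded. Second, for some $\ell_0>0$, the parts $s<\ell_0$ and $s>\ell-\ell_0$ lie in $A$ and in $B$, respectively.

**Lemma 5.** *For every $\eta>0$ there is a vector field $\mathbf v\in C_c^\infty(D)$ with $|\mathbf v|\le1$, whose divergence has compact support in $A\cup B$ and satisfies $\int_A\operatorname{div}\mathbf v\ge(1-\eta)\mathcal A_*$.*

**Lemma 6.** *For every $\eta>0$ there is a regular family that contains, for each small $h$, at least $(1-\eta)\mathcal A_*h^{1-d}$ disjoint guides of width $h$ in $D$.*

**Lemma 7.** *Fix a regular family and $K>1$, and let $h=K/\Omega$. Let $m(k)$ be the number of vectors $\mathbf j$ of $d-1$ positive integers with $\pi^2|\mathbf j|^2\le k^2-1$. For large $\Omega$, each guide of width $h$, taken as $G$ with $V=0$, $n=1$ and a suitable $\sigma$, satisfies*

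$$
\nu(\epsilon;\mathcal H(\omega))\ge m(h\omega)
$$

*for all $\omega\in(0,\Omega)$ outside a set of uniformly bounded measure.*

Take as $G$ the union of the guides of Lemma 6. They are disjoint open sets, so $\mathcal H$ is the direct sum of their transfer operators. Lemma 7 gives

$$
\liminf_{\Omega\to\infty}\Omega^{-d}\mathcal N_\epsilon(\Omega)\ge\frac{(1-\eta)\mathcal A_*}{\pi K^d}\int_0^Km(k)\,dk .
$$

Since $m(k)\sim v_{d-1}(k/2\pi)^{d-1}$, the right side tends to $c_d\mathcal A_*$ as $K\to\infty$ and $\eta\to0$. Together with (15), this proves (4).

*Proof of Lemma 5.* This is a smooth form of the duality in [23]. The three boundaries are disjoint and smooth. Hence a diffeomorphism of $\mathbb R^d$, arbitrarily $C^1$-close to the identity, maps $\bar D,\bar A,\bar B$ onto compact subsets $D',A',B'$ of $D,A,B$. We choose it so that the least cut area $\mathcal A'$ of the images is at least $(1-\eta)\mathcal A_*$.

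Consider the space of real $\psi\in C_c^\infty(\mathbb R^d)$ that vanish near $B'$ and equal some constant $c(\psi)$ near $A'$. By Sard's theorem, almost every level set between $0$ and $c(\psi)$ is a cut. The coarea formula gives

$$
\int_{D'}|\nabla\psi|\ge\mathcal A'|c(\psi)| .
$$

By the Hahn–Banach theorem in $L^1(D')$, there is a field $\mathbf v_0$ supported in $D'$, with $|\mathbf v_0|\le1$ and $-\int\mathbf v_0\cdot\nabla\psi=\mathcal A'c(\psi)$ for all such $\psi$. Its divergence is supported in $A'\cup B'$ and has total mass $\mathcal A'$ on $A'$. Convolution with a narrow smooth probability density gives $\mathbf v$. ∎

*Proof of Lemma 6.* We first select streamlines. Let $\mathbf v$ be given by Lemma 5, with flow $\Phi_t$. Let $\mu$ be the absolute flux measure of $\mathbf v$ on $\partial A$. Let $S_+$ and $S_-$ be the sets where $\mathbf v$ points strictly outward and strictly inward. Then $\mu(S_+)-\mu(S_-)\ge(1-\eta)\mathcal A_*$.

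For $\mathbf p\in S_+$, let $\tau(\mathbf p)$ be the first positive time at which its streamline meets $\bar A\cup\bar B$. For $0<t<\tau(\mathbf p)$, the map $(t,\mathbf p)\mapsto\Phi_t(\mathbf p)$ is injective and carries $dt\,d\mu$ to volume. Hence $\tau$ is finite almost everywhere.

By Sard's theorem, applied to the flow map on $\mathbb R\times(\partial A\cup\partial B)$, the streamlines that are somewhere tangent to these boundaries fill zero volume. Almost every arrival is therefore transversal. The return map to $S_-$ is injective and preserves $\mu$. It follows that the open set of points of $S_+$ that arrive transversally at $\partial B$ has measure at least $(1-\eta)\mathcal A_*$.

In this set, choose finitely many disjoint closed coordinate cubes of total measure at least $(1-\eta)^2\mathcal A_*$. By compactness, there is $t_0>0$ such that the arcs $\Phi_t(\mathbf p)$, $-2t_0\le t\le\tau(\mathbf p)+2t_0$, issued from these cubes are embedded and disjoint. For small $t_0$ they also avoid the support of $\operatorname{div}\mathbf v$, lie in $A$ for $t<0$, and lie in $B$ for $t>\tau(\mathbf p)$. All estimates below are uniform over these arcs.

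Fill the cubes, up to a margin of vanishing measure, with disjoint open coordinate cubes of small side $w$. Consider one of them, with center $\mathbf p$, and let $\varrho(\mathbf p)$ be the density of $\mu$ in the coordinates. Let $\boldsymbol\gamma$ be its central streamline for $-t_0\le t\le\tau(\mathbf p)+t_0$, parametrized by arclength and equipped with a frame as in (16).

Following streamlines maps the small cube into the normal plane at $\boldsymbol\gamma(s)$. Let $\mathrm M(s)$ be the derivative of this map at $\mathbf p$. Conservation of flux gives

$$
|\det\mathrm M(s)|=\frac{\varrho(\mathbf p)}{|\mathbf v(\boldsymbol\gamma(s))|}\ge\varrho(\mathbf p). \tag{17}
$$

Let $P(s)=(1-\eta)\mathrm M(s)\Box$. For small $w$, the map $(s,\boldsymbol\xi)\mapsto\boldsymbol\gamma(s)+w\sum\xi_i\mathbf e_i(s)$, with $\boldsymbol\xi\in P(s)$, is an embedding into the stream tube of the small cube. Different cubes have disjoint stream tubes. It remains to move many disjoint congruent cubes within the varying convex set $P(s)$.

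Divide $[0,\ell]$ into a bounded number of equal intervals $[s_i,s_{i+1}]$, so short that $(1-\eta)P(s)\subset P(s')$ for any $s,s'$ in the same interval. Take a grid of open cells of side $g$ in $\mathbb R^{d-1}$. Let $\mathscr G_i$ be the set of cells that meet $(1-\eta)^2P(s_i)$. We fix $g$, independently of $w$, so small that these cells lie in $(1-\eta)P(s_i)$. They then lie in $P(s)$ throughout $[s_i,s_{i+1}]$. By convexity, $\mathscr G_i$ is connected through faces.

The cells that meet $(1-\eta)^3P(s_i)$ belong to $\mathscr G_i$ and, for $i\ge1$, also to $\mathscr G_{i-1}$. By (17), there are at least

$$
q=\big\lceil(1-\eta)^{4(d-1)}\varrho(\mathbf p)\,g^{1-d}\big\rceil
$$

of them. We prescribe that $q$ of these cells be occupied by cubes at $s=s_i$.

The transpositions along the edges of a connected graph generate all permutations of its vertices. We can therefore pass from the configuration at $s_i$ to the one at $s_{i+1}$ by a bounded number of moves within $\mathscr G_i$, each sliding one cube into an adjacent empty cell. We perform these moves smoothly, one after another, during $[s_i,s_{i+1}]$.

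Each cube traces a set $g(\mathbf c(s)+\Box)\subset P(s)$, with $\mathbf c$ bounded in $C^3$ independently of $w$. With $w=h/g$, these sets give $q$ disjoint guides of width $h$, belonging to a regular family. Summing over $\mathbf p$ gives a Riemann sum for $\mu$, and the number of guides is at least

$$
\big((1-\eta)^{4d-2}\mathcal A_*-o(1)\big)h^{1-d}.
$$

Since $\eta$ is arbitrary, the lemma follows. ∎

*Proof of Lemma 7.* Fix a smooth $\sigma_0\ge0$ of integral one, supported in $(\ell_0/2,\ell_0)$, and let

$$
\sigma(s)=\lambda\,[\sigma_0(s)+\sigma_0(\ell-s)],\qquad\lambda=\log^2\Omega .
$$

We compute norms with the measure $h^{1-d}d\mathbf x=J\,ds\,d\mathbf y$, where $J=1-h\,\mathbf b\cdot(\mathbf c+\mathbf y)$. In the coordinates (16),

$$
h^2\Delta=\big(hJ^{-1}(\partial_s-\mathbf c'\cdot\nabla_{\mathbf y})\big)^2+\Delta_{\mathbf y}-hJ^{-1}\mathbf b\cdot\nabla_{\mathbf y}.
$$

Let $k=h\omega\le K$, and take a vector $\mathbf j$ counted by $m(k)$. Let

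$$
\beta=(k^2-\pi^2|\mathbf j|^2)^{1/2}\in[1,k],\qquad\phi(\mathbf y)=\prod_i\sqrt2\,\sin\big(\pi j_i(y_i+\tfrac12)\big).
$$

Expanding in $h$, we find

$$
\begin{aligned}
&e^{-i\beta s/h}\,h^2(-\Delta-\omega^2-i\omega\sigma)\,e^{i\beta s/h}\\
&\qquad=(-\Delta_{\mathbf y}-\pi^2|\mathbf j|^2)+h\big(-2i\beta\partial_s+2\beta^2\mathbf b\cdot\mathbf c-ik\sigma+\mathcal D\big)+h^2\mathcal D_2 ,
\end{aligned}\tag{18}
$$

where $\mathcal D_2$ is a second-order operator with uniformly bounded coefficients, and

$$
\mathcal D=(2i\beta\mathbf c'+\mathbf b)\cdot\nabla_{\mathbf y}+2\beta^2\,\mathbf b\cdot\mathbf y .
$$

All Dirichlet eigenfunctions of $\Box$ with eigenvalue $\pi^2|\mathbf j|^2$ have the same parity under $\mathbf y\mapsto-\mathbf y$, because $\sum j_i\equiv|\mathbf j|^2 \pmod 2$. The operator $\mathcal D$ reverses parity, so $\mathcal D\phi$ is orthogonal to this eigenspace. We can thus solve

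$$
(-\Delta_{\mathbf y}-\pi^2|\mathbf j|^2)\psi=-\mathcal D\phi .
$$

The solution $\psi$ is a combination of fixed functions in $H^2\cap H^1_0(\Box)$, with coefficients bounded in $C^2$ as functions of $s$.

Define an amplitude $\alpha(s)$, equal to one between the two absorbers, by

$$
\frac{2\beta}k\alpha'=\sigma\alpha\quad(s<\ell_0),\qquad\frac{2\beta}k\alpha'=-\sigma\alpha\quad(s>\ell-\ell_0).
$$

Within $\ell_0/2$ of either end, $\alpha$ is a constant not exceeding $e^{-\lambda/2}$, which is smaller than every power of $h$. We cut it off there by a fixed smooth function, so that it vanishes near the ends. With $\Psi(s)=\beta s/h-\beta\int_0^s\mathbf b\cdot\mathbf c$, let

$$
u_{\mathbf j}=e^{i\Psi}\alpha\,(\phi+h\psi),\qquad f_{\mathbf j}=\mathbf 1_A\sqrt\sigma\,e^{i\Psi}\alpha\,\phi .
$$

Then $u_{\mathbf j}\in H_0^1(G)$, and (18) gives

$$
(-\Delta-\omega^2-i\omega\sigma)u_{\mathbf j}=-2i\omega\sqrt\sigma f_{\mathbf j}+r_{\mathbf j},\qquad\|r_{\mathbf j}\|=O(\lambda^2).
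$$

By (2), it follows that

$$
\mathcal H(\omega)f_{\mathbf j}=\mathbf 1_B\sqrt\sigma\,u_{\mathbf j}-\mathbf 1_B\sqrt\sigma\,R(\omega)r_{\mathbf j}. \tag{19}
$$

Over either absorber, $\int\sigma\alpha^2ds=\beta/k+o(1)$. The functions $\phi$ for different $\mathbf j$ are orthonormal, and their number is bounded. Hence the Gram matrices of $\{f_{\mathbf j}\}$ and of $\{\mathbf 1_B\sqrt\sigma u_{\mathbf j}\}$ agree, up to $o(1)$, with the same diagonal matrix, whose entries $\beta/k$ are at least $1/K$.

It remains to bound the last term of (19). We may assume $\omega\ge\Omega/K$, since otherwise $m(k)=0$. The guide has volume $O(h^{d-1})$, so (8) gives $M=O(\Omega)$ in Lemma 1. Taking $\tau=1$ there, we have $\|X(\omega)\|\le1$ outside a subset of $[\Omega/K,\Omega]$ of measure $O(1)$.

Since $R^*$ is the complex conjugate of $R$, at the remaining frequencies

$$
\|\sqrt\sigma R(\omega)\|=\|R(\omega)\sqrt\sigma\|\le\omega^{-1/2}.
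$$

The last term of (19) is then $O(\lambda^2\Omega^{-1/2})=o(1)$. Thus $\|\mathcal Hf\|\ge(1-o(1))\|f\|$ on the span of the $f_{\mathbf j}$, which has dimension $m(k)$. This proves the lemma, and with it Theorem 1. ∎
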